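# Cholesky Smoothing of Covariance Matrices When the Ordering of the Variables Is Unknown

Claude

*Autonomous unpublished manuscript*

*Abstract:* The modified Cholesky decomposition lets one smooth the autoregressive coefficients and the innovation variances of a covariate-dependent covariance matrix by different amounts, but only after the $p$ variables have been ordered. We determine how the ordering matters and how to choose it, for centered Gaussian data with a uniform scalar covariate and eigenvalues in a fixed compact subset of $(0,\infty)$. Up to dimension-free constants, the squared smoothing bias of the coefficients is the weight of the backward arcs in one directed graph, common to all $p!$ orderings. This yields a polynomial-time estimator whose Kullback-Leibler risk is within a factor $O(\log p\log\log p)$ of that of the best ordering, up to explicit remainders and without identifiability conditions. No polynomial-time choice of ordering achieves a constant factor if the Unique Games Conjecture holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

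Suppose next that, in some unknown ordering, the variances have Hölder smoothness $\alpha$ and the coefficient matrix has smoothness $\beta$ in operator norm, where $\alpha\le\beta\le\alpha+1$ and $p\le n^{1-\varepsilon}$. The minimax risk is then of order $p(p/n)^{2\beta/(2\beta+1)}+pn^{-2\alpha/(2\alpha+1)}$, as if the ordering were known, and we attain it in polynomial time. Binwise polynomial smoothing of the coefficients in a fixed or random ordering has worst-case risk at least of order $p(p/n)^{2\alpha/(2\alpha+1)}$.

*Key words and phrases:* Covariance matrix, feedback arc set, minimax rate, modified Cholesky decomposition, variable ordering.

## 1. Introduction

A nonparametric estimator of a conditional covariance matrix $\Sigma(u)$ should be positive definite, and it should smooth each feature of $\Sigma(u)$ by the right amount. The kernel estimator of Yin et al. (2010) secures the first property by using one bandwidth throughout. Chen and Leng (2015) obtained both properties from the decomposition $P(u)\Sigma(u)P(u)^T=D(u)$ of Pourahmadi (1999), by smoothing the autoregressive coefficients in $P$ and the innovation variances in $D$ separately. The potential gain grows with the dimension, because a small bandwidth can be reserved for the $p$ variances while the $p(p-1)/2$ coefficients are smoothed heavily.

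The decomposition requires an ordering of the variables. Chen and Leng (2015) argued that this choice has little effect, on the basis of simulations and of asymptotics with fixed $p$ and equally smooth components. Experience with the related volatility models of Cogley and Sargent (2005) and Primiceri (2005) points the other way (Hartwig (2020); Arias, Rubio-Ramírez, and Shin (2023)). Proposed remedies include averaging over orderings (Kang et al. (2020)), sampling orderings by Markov chain Monte Carlo (Wu and Koop (2023)), and abandoning triangularity (Chan, Koop, and Yu (2024)).

Orderings are also studied in causal discovery. Changing variances are known to help identification (Rigobon (2003); Rothenhäusler et al. (2015); Ghassami et al. (2017)), and polynomial-time recovery of an ordering is possible under identifying conditions on the variances (Ghoshal and Honorio (2017)). For covariance estimation such conditions are undesirable, since many orderings may fit almost equally well and none need fit exactly. We know of no earlier polynomial-time method whose risk is guaranteed to compete with the best ordering for smoothing.

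We provide one in the Gaussian model with bounded eigenvalues described in Section 3. The starting point is that choosing an ordering is, up to constants, a minimum feedback arc set problem (Theorem 1). Its $p!$ objective values can be estimated simultaneously with a smaller error than that of an unstructured estimate of $\Sigma$. This gives an oracle inequality (Theorem 2) and, for $\alpha\le\beta\le\alpha+1$ and $p\le n^{1-\varepsilon}$, the exact minimax rate in polynomial time (Theorem 3). Theorem 4 quantifies the cost of an ordering that ignores the data. Theorem 5 shows that improving the factor in the oracle inequality is as hard as improving the approximation of feedback arc sets.

Several ingredients are borrowed. Diagonalizing one covariance matrix relative to another underlies identification through heteroscedasticity. Permuting an estimated matrix toward triangular form is a step of the method of Shimizu et al. (2006). Sample splitting for quadratic functionals is standard; see Bickel and Ritov (1988). Our two ordering rules use the approximation algorithm of Seymour (1995) and Even et al. (1998), and the smallest-last idea of Matula and Beck (1983).

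Section 2 constructs the estimators and Section 3 states the results. Section 4 gives examples and Section 5 discusses limitations. Four lemmas and all proofs are in the Supplementary Material.

## 2. Estimation with a Learned Ordering

We observe independent pairs $(U_i,Y_i)$, $i=1,\ldots,n$, with $Y_i\mid U_i\sim N_p(0,\Sigma(U_i))$. Write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $|A|_1=\sum_{i,j}|A_{ij}|$, and $\|A\|_{L_2}^2=\int_0^1\|A(u)\|_F^2du$. Let $\mathcal S_\kappa$ be the set of symmetric matrices with eigenvalues in $[1/\kappa,\kappa]$. For symmetric $A$, let $\mathrm{cl}(A)$ be obtained by truncating its eigenvalues to $[1/(2\kappa),2\kappa]$.

Given an ordering $\pi$, write $i\prec j$ if $i$ precedes $j$. Let $\mathrm{up}_\pi(A)$ retain the entries $A_{ij}$ with $i\prec j$ and set the others to zero. Call $A$ *$\pi$-lower triangular* if $\mathrm{up}_\pi(A)=0$. For positive definite $A$, let $P_\pi(A)$ be the $\pi$-lower triangular matrix with unit diagonal for which $D_\pi(A)=P_\pi(A)AP_\pi(A)^T$ is diagonal. Define

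$$F_\pi(V)=\sum_{i\prec j}V_{ij}.$$

If $V_{ij}\ge0$ is the weight of an arc from $j$ to $i$, then $F_\pi(V)$ is the weight of the arcs that point backward. Minimizing it over $\pi$ is the minimum feedback arc set problem. For any nonnegative $V$, the algorithm of Even et al. (1998) finds in polynomial time an ordering whose value is at most $\rho\min_\pi F_\pi(V)$, where $1\le\rho=O(\log p\log\log p)$.

Fix a degree $r\ge0$. Let $k_J(u,v)$ be the kernel of the orthogonal projection of $L_2[0,1]$ onto the functions that are polynomials of degree at most $r$ on each of $J$ equal bins. The choice $r=1$ is a binwise local linear smoother. Split the sample into parts $t=0,1,2,3$ of size $m=\lfloor n/4\rfloor$, and put

$$\hat S_J^{(t)}(u)=\frac1m\sum_{i\in\text{part }t}k_J(u,U_i)Y_iY_i^T,\qquad \bar\Sigma_J(u)=\int_0^1k_J(u,v)\Sigma(v)\,dv .$$

We use a coarse resolution $H$ for the coefficients and a fine resolution $K\ge H$ for the variances. The pilot estimator is $\hat C=\mathrm{cl}(\hat S_H^{(0)})$. For an ordering $\pi$, set $\hat P_\pi=P_\pi(\hat C)$. Let $\hat D_\pi$ be the diagonal part of $\hat P_\pi\hat S_K^{(3)}\hat P_\pi^T$, with entries truncated to $[1/\kappa,4\kappa^3]$. The Cholesky smoother in this ordering is the positive definite matrix

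$$\hat\Sigma_\pi(u)=\hat P_\pi(u)^{-1}\hat D_\pi(u)\hat P_\pi(u)^{-T}.\tag{2.1}$$

To choose $\pi$, let $\hat Z^{(t)}$ be one of the smoothers above or a difference of two of them, and let $Z=E\hat Z^{(t)}$. Define weights and their estimates by

$$W_{ij}=\int_0^1(Z\hat C^{-1})_{ij}^2\,du,\qquad \hat W_{ij}=\int_0^1(\hat Z^{(1)}\hat C^{-1})_{ij}(\hat Z^{(2)}\hat C^{-1})_{ij}\,du.\tag{2.2}$$

Given $\hat C$, the matrix $\hat W$ is unbiased for $W$, but it can have negative entries. We handle them in two ways.

**Rule A.** With $\tau=p\lceil\log_2p\rceil$, minimize

$$|\hat W-V-G|_1+\tau\|G\|\tag{2.3}$$

to within $1/n$, over all matrices $G$ and all entrywise nonnegative $V$. Apply the algorithm of Even et al. (1998) to $V$.

**Rule B.** Build the ordering from the front. If $\mathcal A$ is the set of variables not yet placed, place next an $i\in\mathcal A$ that minimizes $\sum_{j\in\mathcal A\setminus\{i\}}\max(\hat W_{ij},0)$.

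Our first estimator is $\hat\Sigma=\hat\Sigma_{\hat\pi}$, where $\hat\pi$ comes from Rule A with $\hat Z=\hat S_K$.

Our second estimator avoids the factor $\rho$ by using separate orderings at low and high resolution. For symmetric $Z$ and positive definite $C$, let

$$Q_{\pi,C}(Z)=P^{-1}\mathrm{diag}(PZP^T)P^{-T},\qquad P=P_\pi(C).$$

Put $J=\min(K,\lceil H^{3/2}\rceil)$. Obtain $\hat\pi_1$ from Rule B with $\hat Z=\hat S_J$, and $\hat\pi_2$ from Rule A with $\hat Z=\hat S_K-\hat S_J$. Set

$$\tilde\Sigma=\mathrm{cl}\Big\{Q_{\hat\pi_1,\hat C}\big(\hat S_J^{(3)}\big)+Q_{\hat\pi_2,\hat C}\big(\hat S_K^{(3)}-\hat S_J^{(3)}\big)\Big\}.\tag{2.4}$$

To select the resolutions, compute (2.4) from half of the sample for all $1\le H\le K\le n/2$. Let $\tilde\Sigma_{\rm val}$ be the candidate $A$ that minimizes $\sum_i\{Y_i^TA(U_i)^{-1}Y_i+\log|A(U_i)|\}$ over the other half.

All of these steps take polynomial time. Problem (2.3) is a semidefinite program. The integrands in (2.2) are piecewise Lipschitz, and an integration error of $1/n$ per weight does not affect our bounds. Relabelling the variables at random beforehand makes the estimators permutation equivariant in distribution.

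## 3. Theoretical Results

**Regularity conditions.**

(a) $U_i$ is uniform on $[0,1]$, and $Y_i\mid U_i\sim N_p(0,\Sigma(U_i))$.

(b) $\Sigma$ is measurable and takes values in $\mathcal S_\kappa$, for a known constant $\kappa\ge3$.

(c) $n\ge16$, $2\le p\le n$, and $1\le H\le K\le n$.

We use the integrated Kullback-Leibler loss

$$\mathrm{KL}(A)=\int_0^1\big[\mathrm{trace}(\Sigma A^{-1})-\log|\Sigma A^{-1}|-p\big]du .$$

If $A$ takes values in a fixed $\mathcal S_{\kappa'}$, as all our estimators do, this loss is equivalent up to constants to $\|A-\Sigma\|_{L_2}^2$ and to $\|A^{-1}-\Sigma^{-1}\|_{L_2}^2$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $\kappa$ and $r$, and on $\alpha,\beta,B,\varepsilon,\kappa'$ where these appear. They never depend on $n,p,H,K$.

**Theorem 1.** *Let $A,C\in\mathcal S_\kappa$ and let $Z$ be symmetric. For every ordering $\pi$,*

$$\kappa^{-3}\|\mathrm{up}_\pi(AC^{-1})\|_F\le\|P_\pi(A)-P_\pi(C)\|_F\le\kappa^3\|\mathrm{up}_\pi(AC^{-1})\|_F,\tag{3.1}$$

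$$\|Z-Q_{\pi,C}(Z)\|_F\le\sqrt2\,\kappa^2\|\mathrm{up}_\pi(ZC^{-1})\|_F.\tag{3.2}$$

**Remark 1.** Put $C_H=\mathrm{cl}(\bar\Sigma_H)$, and define the squared smoothing biases

$$b_H(\pi)=\|P_\pi(\Sigma)-P_\pi(C_H)\|_{L_2}^2,\qquad a_K=\|\Sigma-\bar\Sigma_K\|_{L_2}^2 .$$

Each row of $P_\pi$ depends nonlinearly on the whole set of predecessors. Nevertheless, (3.1) shows that $b_H(\pi)$ is equivalent to a sum of pairwise penalties $\sum_{i\prec j}\int(\Sigma C_H^{-1})_{ij}^2du$, and these penalties do not depend on $\pi$.

**Theorem 2.** *Assume* (a)–(c), *and let $\Delta=\{p^2+p^{3/2}K^{1/2}(\log n)^4\}/n$. Then*

$$E\,\mathrm{KL}(\hat\Sigma)\lesssim\rho\Big\{E\min_\pi\mathrm{KL}(\hat\Sigma_\pi)+a_K+\Delta\Big\}+\frac{pK}{n},\tag{3.3}$$

$$E\,\mathrm{KL}(\hat\Sigma)\lesssim\rho\Big\{\min_\pi b_H(\pi)+\frac{p^2H}{n}+a_K+\Delta\Big\}+\frac{pK}{n}.\tag{3.4}$$

**Remark 2.** No smoothness is assumed, and no ordering need be correct or identifiable. The oracle in (3.3) sees both $\Sigma$ and the data. The price of searching satisfies

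$$\Delta\lesssim H^{-1/2}(\log n)^4\,(p^2H+pK)/n,\tag{3.5}$$

where $p^2H+pK$ is the order of the number of parameters when the ordering is known. An unstructured fit at resolution $K$ has order $p^2K$ parameters.

For $s>0$ and $s_0=\lceil s\rceil-1$, let

$$\|A\|_{C^s}=\sum_{k=0}^{s_0}\sup_u\|A^{(k)}(u)\|+\sup_{u\ne v}\frac{\|A^{(s_0)}(u)-A^{(s_0)}(v)\|}{|u-v|^{s-s_0}}.$$

Fix $0<\alpha\le\beta$ and $B\ge2$. Let $\mathcal F_\pi$ consist of the $\Sigma$ that satisfy (b), $\|P_\pi(\Sigma)\|_{C^\beta}\le B$ and $\|D_\pi(\Sigma)\|_{C^\alpha}\le B$. No sparsity is imposed. Put $\mathcal F=\bigcup_\pi\mathcal F_\pi$ and

$$R=p\,(p/n)^{2\beta/(2\beta+1)}+p\,n^{-2\alpha/(2\alpha+1)}.$$

**Theorem 3.** *Assume* (a)–(c).

(i) *For each $\pi$, every positive definite estimator has maximum risk $\gtrsim R$ over $\mathcal F_\pi$.*

(ii) *Suppose that $\beta\le\alpha+1$, $\beta\le r+1$, and $p\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. With $H=\lceil(n/p)^{1/(2\beta+1)}\rceil$ and $K=\lceil n^{1/(2\alpha+1)}\rceil$,*

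$$\sup_{\mathcal F}E\,\mathrm{KL}(\tilde\Sigma)\lesssim R,\qquad\sup_{\mathcal F}E\,\mathrm{KL}(\hat\Sigma)\lesssim\rho R .$$

(iii) *Under the assumptions of* (ii), *$\sup_{\mathcal F}E\,\mathrm{KL}(\tilde\Sigma_{\rm val})\lesssim R$.*

**Remark 3.** In this range, neither the unknown ordering, the unknown smoothness, nor the restriction to polynomial time costs even a logarithm. The conclusion for $\tilde\Sigma_{\rm val}$ extends to every $\beta>\alpha+1$ when $r\ge\alpha$ and $p\le n^{1/\{(\alpha+1)(2\alpha+1)\}}$. To see this, apply (iii) with $\alpha+1$ in place of $\beta$; the second term of the resulting rate then dominates the first.

**Theorem 4.** *Assume* (a)–(c). *Let $\pi$ be fixed, or random and independent of the data. Let $\check\Sigma$ be an estimator with values in $\mathcal S_{\kappa'}$. Suppose that, on each of $H$ equal bins, $P_\pi(\check\Sigma)$ is a polynomial of degree at most $r$ computed from $\pi$ and the observations in that bin. Then, for every $H$ and however the innovation variances are estimated,*

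$$\sup_{\mathcal F}E\,\mathrm{KL}(\check\Sigma)\gtrsim p\,(p/n)^{2\alpha/(2\alpha+1)}.$$

**Remark 4.** This bound exceeds $R$ by a power of $n$ when $\beta>\alpha$ and $n^\varepsilon\le p\le n^{1-\varepsilon}$. The two have the same order if $p$ is fixed or $\alpha=\beta$, so the gap is invisible in the asymptotics of Chen and Leng (2015).

**Theorem 5.** *Take $r=0$, $H=1$ and $\kappa=3$. Suppose a randomized polynomial-time rule reads the sample to polynomially many bits and returns an ordering $\check\pi$. Suppose that, for a constant $a$ and a function $\gamma(p)\ge1$,*

$$E\,\mathrm{KL}(\hat\Sigma_{\check\pi})\le\gamma(p)\Big\{E\min_\pi\mathrm{KL}(\hat\Sigma_\pi)+(pK)^an^{-1/2}\Big\}\tag{3.6}$$

*whenever* (a)–(c) *hold and $a_K=0$. Then minimum feedback arc set on unweighted digraphs with $p$ vertices has a randomized polynomial-time $O(\gamma(p))$-approximation. In particular, $\gamma$ is unbounded if the Unique Games Conjecture holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

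By (3.3), Rule A satisfies (3.6) with $a=2$ and $\gamma\asymp\rho$.

## 4. Examples

**Example 1.** Let $y_1=\epsilon_1$ and $y_2=\phi y_1+\sigma(u)\epsilon_2$, with independent standard normal errors. With $C=\int\Sigma\,du$ and $s=\sigma^2/\int\sigma^2du$,

$$\Sigma C^{-1}=\begin{pmatrix}1&0\\ \phi(1-s)&s\end{pmatrix}.$$

Between the two variables there is a single arc, from 1 to 2, of weight $\phi^2\int(s-1)^2du$. The ordering matters exactly when the variables are dependent and their relative volatility changes, in agreement with Hartwig (2020).

**Example 2.** Suppose that $P$ is constant in some unknown ordering, and that $D$ is constant on each of $K$ bins but otherwise arbitrary, subject to (b). With $r=0$ and $H=1$, both biases in (3.4) vanish. The risk is $\lesssim\rho(\log n)^4(p^2+pK)/n$, even when variance profiles coincide or nearly coincide. For $K=p$ and $n\asymp p^{3/2}$, the risk per variable tends to zero although a bin holds only about $\sqrt p$ observations.

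**Example 3.** Take linear fits ($r=1$), $\beta=2$, $\alpha=1$ and $p\asymp n^{1/6}$. The risk per variable of $\tilde\Sigma_{\rm val}$ is $O(n^{-2/3})$. For the smoothers in Theorem 4, its worst-case value is at least of order $n^{-5/9}$.

## 5. Discussion

The freedom to smooth Cholesky components differently is tied to an ordering. Under the conditions of Theorem 3, it can be exploited at the optimal rate without knowing that ordering.

Our analysis assumes a known mean, Gaussian responses and a uniform design. It uses one resolution for the coefficients and one for the variances, whereas Chen and Leng (2015) also allow them to vary by row. The constants deteriorate with $\kappa$, so nearly singular matrices are not covered. We have not studied numerical performance. Finally, when $\beta>\alpha+1$ and $p$ exceeds the range in Remark 3, we do not know whether $R$ can be attained in polynomial time. The restriction on $\beta$ enters only through Lemma 4.

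## Supplementary Material

Write $\ell=\log n$, and $\|\xi\|_q=(E|\xi|^q)^{1/q}$ for a random variable $\xi$. We repeatedly use $\|\max_{a\le N}|\xi_a|\|_q\le N^{1/q}\max_a\|\xi_a\|_q$, and two known inequalities.

*Bernstein's inequality.* If $\xi_1,\ldots,\xi_m$ are i.i.d. and $E|\xi_1|^s\le s!\,c^sv\,b^{s-2}$ for all integers $s\ge2$, then for $q\ge2$ their mean satisfies

$$\|\bar\xi-E\xi_1\|_q\lesssim\sqrt{qv/m}+qb/m,\tag{S.1}$$

with a constant depending on $c$.

*Tropp (2016, Theorem I).* For independent centered random $p\times p$ matrices $S_a$, let $v=\max(\|\sum ES_aS_a^T\|,\|\sum ES_a^TS_a\|)$ and $c_p=4(1+2\lceil\log2p\rceil)$. Then

$$\Big(E\Big\|\sum_aS_a\Big\|^2\Big)^{1/2}\le\sqrt{c_pv}+c_p\Big(E\max_a\|S_a\|^2\Big)^{1/2}.\tag{S.2}$$

### S1. Lemmas

In Lemmas 1–3 we assume (a)–(c), and $\hat Z^{(t)}$ has kernel $k=k_K$ or $k=k_K-k_J$ with $J\le K$. Such a kernel is symmetric, with $|k|\lesssim K$ and $\sup_u\int|k(u,v)|dv\lesssim1$.

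**Lemma 1.** *Let $x(u),y(u)$ be nonrandom vectors of length $\lesssim1$, and let $N(u)=x(u)^T\{\hat Z^{(t)}(u)-Z(u)\}y(u)$. For $q\ge2$ and any nonrandom scalar function $\psi$,*

$$\|N(u)\|_q\lesssim\sqrt{qK/n}+qK/n,\qquad\Big\|\int\psi N\,du\Big\|_q\lesssim\frac{q\|\psi\|_{L_2}}{\sqrt n}.$$

*Moreover, $E\|\hat Z^{(t)}(u)-Z(u)\|^2\lesssim pK/n+(pK/n)^2$.*

*Proof.* Given $U$, the product $(x^TY)(y^TY)$ has $s$th absolute moment at most $s!\,c^s$. The first bound is therefore (S.1) with $v=b=K$.

For the second bound, the summand is $\xi=\int\psi(u)k(u,U)\{x(u)^TY\}\{y(u)^TY\}du$. Minkowski's and Jensen's inequalities give

$$E(|\xi|^s\mid U)\le s!\,c^sg(U)^s,\qquad g(v)^s\le c^s\int|\psi(u)|^s|k(u,v)|\,du,\tag{S.3}$$

where $g(v)=\int|\psi(u)k(u,v)|du$. If $\|\psi\|_{L_2}=1$, then $Eg(U)^2\lesssim1$ and $g^2\lesssim K$. Apply (S.1) with $v=1$ and $b=\sqrt K\le\sqrt n$.

Finally, the norm of a symmetric matrix $M$ is at most $2\max|x^TMx|$ over a $1/4$-net of the sphere, which can be taken to have at most $9^p$ points. Apply the first bound with $q=2p$. ∎

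**Lemma 2.** *Condition on part 0. There is a decomposition $\hat W=W+X+\Gamma$, with $|X_{ij}|\le W_{ij}/2+\zeta_{ij}$ and $\zeta_{ij}\ge0$, such that*

$$E|\zeta|_1\lesssim\frac{p^2}n,\qquad E\max_{i,j}(\zeta_{ij}+|\Gamma_{ij}|)\lesssim\frac{\ell^2\sqrt K}n,\qquad E\|\Gamma\|\lesssim\frac{\ell^3\sqrt{pK}}n .$$

*Proof.* Let $N^{(t)}=(\hat Z^{(t)}-Z)\hat C^{-1}$. Lemma 1 applies to each of its entries. Set

$$X_{ij}=\int(Z\hat C^{-1})_{ij}\big(N^{(1)}_{ij}+N^{(2)}_{ij}\big)du,\qquad\Gamma_{ij}=\int N^{(1)}_{ij}N^{(2)}_{ij}du,\qquad\zeta_{ij}=\frac{X_{ij}^2}{2W_{ij}},$$

with $0/0=0$. The bound on $|X_{ij}|$ is the arithmetic-geometric mean inequality. Lemma 1 gives $\|\zeta_{ij}\|_q\lesssim q^2/n$. Applying it conditionally on part 2 with $\psi=N_{ij}^{(2)}$, and then to part 2, gives $\|\Gamma_{ij}\|_q\lesssim q^2\sqrt K/n$. Taking $q=2$ and $q=\lceil\ell\rceil$ proves the first two claims.

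For the third, keep $q=\lceil\ell\rceil$ and condition also on part 2. Then $\Gamma$ is the centered average of $m$ independent copies of

$$\Xi=\int k(u,U)\,\mathrm{diag}(Y)\,N^{(2)}(u)\,\mathrm{diag}\{\hat C(u)^{-1}Y\}\,du .$$

Let $\nu=\max_{i,j}\|N_{ij}^{(2)}\|_{L_2}$. Centered jointly normal variables satisfy $E\xi_1^2\xi_2^2\le3E\xi_1^2E\xi_2^2$. Using this conditionally on $U$, we obtain for every unit vector $x$

$$E\|\Xi^Tx\|^2\lesssim E\int|k(u,U)|\sum_j(\hat C^{-1}Y)_j^2\Big(\sum_ix_iN^{(2)}_{ij}y_i\Big)^2du\lesssim\sum_{i,j}x_i^2\|N_{ij}^{(2)}\|_{L_2}^2\le p\nu^2,$$

where $y_i$ is the $i$th coordinate of $Y$. The same argument bounds $E\|\Xi x\|^2$. Thus $v\lesssim p\nu^2/n$ in (S.2).

Now average over part 2. Lemma 1 gives $E\nu\lesssim\ell\sqrt{K/n}$. Together with (S.3), it also gives $\|\Xi_{ij}\|_q\lesssim q^2\sqrt{K/n}$. Bounding operator norms by Frobenius norms, the largest of the $m$ centered summands of $\Gamma$ therefore has root mean square norm

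$$\lesssim n^{-1}p\,\ell^2\sqrt{K/n}\le\ell^2\sqrt{pK}/n,$$

since $p\le n$. Substitution in (S.2) finishes the proof. ∎

**Lemma 3.** *Condition on part 0. For every ordering $\pi$, the outputs $\hat\pi_A$ and $\hat\pi_B$ of Rules A and B satisfy*

$$EF_{\hat\pi_A}(W)\lesssim\rho\{F_\pi(W)+\Delta\},\qquad EF_{\hat\pi_B}(W)\lesssim p\max_i\sum_{j:\,i\prec j}W_{ij}+\frac{p^2\ell^2\sqrt K}{n},$$

*where $\prec$ refers to $\pi$.*

*Proof.* Repeatedly halving an ordered list writes the matrix $(1\{i\prec j\})$ as a sum of $\lceil\log_2p\rceil$ layers. Each layer consists of all-ones blocks on disjoint sets of indices. An $a\times b$ block has nuclear norm $\sqrt{ab}\le(a+b)/2$, so the whole matrix has nuclear norm at most $\tau$. Hence $|F_{\pi'}(G)|\le\tau\|G\|$ for every matrix $G$ and every ordering $\pi'$.

Let $W'_{ij}$ be $W_{ij}+X_{ij}$ truncated to $[W_{ij}/2,3W_{ij}/2]$, and put $\eta=|\zeta|_1+\tau\|\Gamma\|+1/n$. The pair $(W',\Gamma)$ is feasible in (2.3), with value at most $\eta-1/n$. The computed pair $(V,G)$ thus has value at most $\eta$. It follows that $|F_{\pi'}(V)-F_{\pi'}(W')|\le2\eta$ for all $\pi'$, and

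$$F_{\hat\pi_A}(W)\le2F_{\hat\pi_A}(V)+4\eta\le2\rho F_\pi(V)+4\eta\le3\rho F_\pi(W)+8\rho\eta .$$

Lemma 2 gives $E\eta\lesssim\Delta$.

For Rule B, put $V_{ij}=\max(\hat W_{ij},0)$ and $e=\max_{i,j}(\zeta_{ij}+|\Gamma_{ij}|)$. Then $W_{ij}/2-e\le V_{ij}\le3W_{ij}/2+e$. At each step, the element of $\mathcal A$ that comes first in $\pi$ is a candidate. The minimum at that step is therefore at most $\max_i\sum_{j:i\prec j}V_{ij}$. These minima sum to $F_{\hat\pi_B}(V)$, so

$$F_{\hat\pi_B}(W)\le3p\max_i\sum_{j:\,i\prec j}W_{ij}+4p^2e .$$

Apply Lemma 2. ∎

**Lemma 4.** *Let $\Sigma\in\mathcal F_\pi$ with $\alpha\le\beta\le\min(\alpha+1,r+1)$. Put $L=P_\pi(\Sigma)^{-1}$, $D=D_\pi(\Sigma)$ and $\bar D_J(u)=\int k_J(u,v)D(v)dv$. Uniformly in $u$ and $J$,*

$$\|\bar D_J-D\|\lesssim J^{-\alpha},\qquad\|\bar\Sigma_J-L\bar D_JL^T\|\lesssim J^{-\beta}.$$

*In particular, $a_K\lesssim pK^{-2\alpha}$.*

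*Proof.* The kernel $k_J$ reproduces polynomials of degree at most $r$ and vanishes for $|u-v|>1/J$. Taylor's formula gives the first bound.

The diagonal entries of $D$ are conditional variances and lie in $[1/\kappa,\kappa]$. Since $\|LD^{1/2}\|\le\kappa^{1/2}$, we have $\|L\|\le\kappa$. Differentiating the inverse then gives $\|L\|_{C^\beta}\lesssim1$. The second difference in the lemma, evaluated at $u$, equals $\int k_J(u,v)g(v)dv$, where

$$g(v)=L(v)D(v)L(v)^T-L(u)D(v)L(u)^T .$$

Replace $L(v)$ by its Taylor polynomial $T_L(v)$ at $u$, at a cost of $O(|v-u|^\beta)$. Next replace $D(v)$ by its Taylor polynomial in both terms. Since $\|T_L(v)-L(u)\|\lesssim|v-u|$, this costs $O(|v-u|^{1+\alpha})$. What remains is a polynomial in $v-u$ with bounded coefficients and no constant term. Its terms of degree at most $r$ integrate to zero against $k_J(u,\cdot)$, and the others are $O(|v-u|^{r+1})$. All three errors are $O(J^{-\beta})$. ∎

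### S2. Proof of Theorem 1

If $G_1$ and $G_2$ are $\pi$-lower triangular, then $\mathrm{up}_\pi(G_1XG_2)=\mathrm{up}_\pi\{G_1\mathrm{up}_\pi(X)G_2\}$. Therefore

$$\|\mathrm{up}_\pi(G_1XG_2)\|_F\le\|G_1\|\,\|G_2\|\,\|\mathrm{up}_\pi(X)\|_F.\tag{S.4}$$

Write $A=LDL^T$ and $C=L_0D_0L_0^T$ in the ordering $\pi$, with $P=L^{-1}$ and $P_0=L_0^{-1}$. The singular values of $LD^{1/2}$ and of $D^{1/2}$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Hence $L$, $LD$ and their inverses have norm at most $\kappa$. The same holds for $L_0$ and $L_0D_0$. Now

$$AC^{-1}=(LD)\,(P_0L)^T\,(L_0D_0)^{-1},\qquad\mathrm{up}_\pi\{(P_0L)^T\}=\{(P_0-P)L\}^T .$$

Applying (S.4) in both directions shows that $\|\mathrm{up}_\pi(AC^{-1})\|_F$ is within a factor $\kappa^2$ of $\|(P_0-P)L\|_F$. The latter is within a factor $\kappa$ of $\|P_0-P\|_F$. This proves (3.1).

Put $G=L_0D_0^{1/2}$ and $Z'=G^{-1}ZG^{-T}=G^{-1}(ZC^{-1})G$. Then $Z-Q_{\pi,C}(Z)=G\{Z'-\mathrm{diag}(Z')\}G^T$. As $Z'$ is symmetric, this has Frobenius norm at most $\sqrt2\,\kappa\|\mathrm{up}_\pi(Z')\|_F$. Another use of (S.4) gives (3.2). ∎

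### S3. Proof of Theorem 2

Take $Z=\bar\Sigma_K$ in (2.2). The rows of $\hat P_\pi$ have length between $1$ and $2\kappa$, so the diagonal entries of $\hat P_\pi\Sigma\hat P_\pi^T$ lie in the truncation interval for $\hat D_\pi$. Thus

$$\|\hat\Sigma_\pi-\Sigma\|_F\lesssim\|\Sigma-Q_{\pi,\hat C}(\Sigma)\|_F+\|\mathrm{diag}\{\hat P_\pi(\hat S_K^{(3)}-\Sigma)\hat P_\pi^T\}\|_F .$$

Let $\pi$ depend only on parts 0–2, and let $E_3$ average over part 3. Apply (3.2) with $2\kappa$ in place of $\kappa$, and apply Lemma 1 to each of the $p$ diagonal entries. This gives

$$E_3\mathrm{KL}(\hat\Sigma_\pi)\lesssim F_\pi(W)+a_K+pK/n.\tag{S.5}$$

By Lemma 3,

$$E\,\mathrm{KL}(\hat\Sigma)\lesssim\rho\{E\min_\pi F_\pi(W)+\Delta\}+a_K+pK/n.\tag{S.6}$$

For every $\pi$, the matrix $\hat\Sigma_\pi\hat C^{-1}$ is $\pi$-lower triangular. Consequently, for every sample,

$$F_\pi(W)=\|\mathrm{up}_\pi\{(\bar\Sigma_K-\hat\Sigma_\pi)\hat C^{-1}\}\|_{L_2}^2\lesssim\mathrm{KL}(\hat\Sigma_\pi)+a_K.\tag{S.7}$$

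This proves (3.3). Next, with $e_H=\|\hat C-C_H\|_{L_2}^2$, (3.1) gives

$$F_\pi(W)\lesssim b_H(\pi)+e_H+a_K,\qquad b_H(\pi)\lesssim F_\pi(W)+e_H+a_K.\tag{S.8}$$

The map $\mathrm{cl}$ is the Frobenius projection onto the convex set $\mathcal S_{2\kappa}$ and so is a contraction. Lemma 1 therefore gives $Ee_H\lesssim p^2H/n$, and (3.4) follows. ∎

### S4. Proof of Theorem 3

*Part* (i). Truncating the eigenvalues of an estimator to $[1/\kappa,\kappa]$ cannot increase its loss. Indeed, in its own eigenbasis the pointwise loss is $\sum_j(s_j/\lambda_j+\log\lambda_j)$ plus a constant, with $s_j\in[1/\kappa,\kappa]$. It therefore suffices to bound the squared $L_2$ risk.

We use Assouad's argument (Tsybakov (2009)). If flipping one sign changes the law of the sample by a divergence of at most $1/2$, that sign is misjudged with average probability at least $1/4$. Below, different signs govern different entries or bins, so their contributions add. The divergence between sample laws is $\lesssim n\|\Sigma-\Sigma'\|_{L_2}^2$.

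Take $H$ and $K$ as in (ii). Let $\psi\ne0$ be smooth, compactly supported in $(0,1)$, and orthogonal to all polynomials of degree at most $r$. Let $c>0$ be a small constant.

First take diagonal $\Sigma$ with entries $1+cK^{-\alpha}\sum_{b=0}^{K-1}\omega_{jb}\psi(Ku-b)$, where $\omega_{jb}=\pm1$. These belong to $\mathcal F_\pi$. Each of the $pK$ flips has squared size $\asymp c^2K^{-2\alpha-1}\le c^2/n$. The risk is thus $\gtrsim pK^{-2\alpha}$.

Next, let $\Omega$ be the set of $\lceil p/2\rceil\times\lfloor p/2\rfloor$ sign matrices of norm at most $c_0\sqrt p$. A random sign matrix has expected norm $\lesssim\sqrt p$, so for an absolute constant $c_0$ the set $\Omega$ contains at least three quarters of all sign matrices. In the ordering $\pi$, put

$$\Sigma=\begin{pmatrix}I&A^T\\A&I+AA^T\end{pmatrix},\qquad\text{so that}\quad P=\begin{pmatrix}I&0\\-A&I\end{pmatrix},\quad D=I.\tag{S.9}$$

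Take $A(u)=cH^{-\beta}p^{-1/2}\sum_{b=0}^{H-1}\psi(Hu-b)\omega_b$, with the $\omega_b$ independent and uniform on $\Omega$. Then $\Sigma\in\mathcal F_\pi$. Any given flip stays in $\Omega$ with probability at least $1/2$. Its squared size, measured in $A$ or in $\Sigma$, is $\asymp c^2H^{-2\beta-1}/p\le c^2/n$. There are $\asymp p^2H$ signs, so the risk is $\gtrsim pH^{-2\beta}$. The two bounds together prove (i).

*Part* (ii). The losses are $\lesssim p$, so we may assume that $n$ is large. We have

$$R\asymp pH^{-2\beta}+pK^{-2\alpha}\asymp(p^2H+pK)/n,\qquad H\ge n^{\varepsilon/(2\beta+1)}.$$

In particular, any positive power of $H$ dominates any power of $\ell$, and (3.5) gives $\rho\Delta\lesssim R$.

Let $\Sigma\in\mathcal F_\pi$, use the notation of Lemma 4, and set $C_*=L\bar D_HL^T$. For large $n$, $C_*\in\mathcal S_{2\kappa}$. Weyl's inequality then gives $\|\hat C-\hat S_H^{(0)}\|\le\|\hat S_H^{(0)}-C_*\|$. By Lemmas 1 and 4, uniformly in $u$,

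$$E\|\hat C-C_*\|^2\lesssim H^{-2\beta}+pH/n\lesssim H^{-2\beta}.$$

If $Z_*=L\Lambda L^T$ with $\Lambda$ diagonal, then $Z_*C_*^{-1}$ is $\pi$-lower triangular. Each row of $\mathrm{up}_\pi(Z\hat C^{-1})$ therefore has length at most $\|Z\hat C^{-1}-Z_*C_*^{-1}\|$. Hence

$$EF_\pi(W)\le p\,E\max_i\sum_{j:\,i\prec j}W_{ij}\lesssim p\sup_u\big\{\|Z-Z_*\|^2+\|Z_*\|^2H^{-2\beta}\big\}.\tag{S.10}$$

With $Z=\bar\Sigma_K$ and $\Lambda=\bar D_K$, the right side is $\lesssim R$ by Lemma 4. Then (S.6) proves the claim for $\hat\Sigma$.

For $\tilde\Sigma$, let $W^{[1]}$ and $W^{[2]}$ be the weights for $Z=\bar\Sigma_J$ and $Z=\bar\Sigma_K-\bar\Sigma_J$. Since $Q_{\pi,C}$ is linear and $\mathrm{cl}$ is a contraction that fixes $\Sigma$, (3.2) and Lemma 1 give

$$E\,\mathrm{KL}(\tilde\Sigma)\lesssim a_K+pK/n+EF_{\hat\pi_1}(W^{[1]})+EF_{\hat\pi_2}(W^{[2]}).$$

For $W^{[1]}$, take $\Lambda=\bar D_J$ in (S.10). Lemma 3, with $J$ in place of $K$, gives

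$$EF_{\hat\pi_1}(W^{[1]})\lesssim pH^{-2\beta}+p^2\ell^2H^{3/4}/n\lesssim R .$$

If $J=K$, then $W^{[2]}=0$. Otherwise $J\ge H^{3/2}$, and we take $\Lambda=\bar D_K-\bar D_J$. Lemma 4 gives $\|Z-Z_*\|\lesssim J^{-\beta}$ and $\|Z_*\|\lesssim J^{-\alpha}$. By Lemma 3 and (S.10),

$$EF_{\hat\pi_2}(W^{[2]})\lesssim\rho\,pH^{-2\beta}(H^{-\beta}+H^{-3\alpha})+\rho\Delta\lesssim R .$$

This proves (ii).

*Part* (iii). Condition on the first half of the sample. For a candidate $A$, let $\xi=Y^T(A^{-1}-\Sigma^{-1})Y+\log|A\Sigma^{-1}|$, with the matrices evaluated at $U$. Its conditional mean $\mu(U)$ satisfies $0\le\mu\lesssim p$ and $E\mu=\mathrm{KL}(A)$. Given $U$, $\xi-\mu$ is a centered Gaussian quadratic form with variance $\lesssim\mu$. Hence $E|\xi|^s\le s!\,c^sp^{s-1}\mathrm{KL}(A)$ for a constant $c$.

Apply (S.1) with $v=p\,\mathrm{KL}(A)$, $b=p$ and $q=\lceil\ell\rceil$. There are at most $n^2$ candidates, so there is a variable $T$ with $ET^2\lesssim1$ such that, for all of them,

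$$|\bar\xi-\mathrm{KL}(A)|\le T\Big\{\sqrt{p\ell\,\mathrm{KL}(A)/n}+p\ell/n\Big\}\le\tfrac12\mathrm{KL}(A)+(T+T^2)\,p\ell/n .$$

The minimizer of $\bar\xi$ thus has conditional risk at most $3\min_A\mathrm{KL}(A)+O(p\ell/n)$. Since $p\ell/n\lesssim R$, part (ii) applied to the first half completes the proof. ∎

### S5. Proof of Theorem 4

Put $\check P=P_\pi(\check\Sigma)$. Since $\mathrm{up}_\pi(\check\Sigma\Sigma^{-1})=\mathrm{up}_\pi\{(\check\Sigma-\Sigma)\Sigma^{-1}\}$, (3.1) gives $\mathrm{KL}(\check\Sigma)\gtrsim\|\check P-P_\pi(\Sigma)\|_{L_2}^2$. We use $\psi$, $\Omega$ and a small $c$ as in the proof of Theorem 3(i).

Form $\lfloor p/2\rfloor$ disjoint pairs $(i,j)$, labelled so that $j\prec i$ with probability at least $1/2$. Within each pair let $y_i=\epsilon_i$ and $y_j=y_i/4+\sigma(u)\epsilon_j$. The errors and any unpaired variable are independent standard normal. Set

$$\sigma^2=\frac1{4\theta}-\frac1{16},\qquad\theta(u)=\frac4{17}+cH^{-\alpha}\sum_{b=0}^{H-1}\psi(Hu-b).$$

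Then $\Sigma\in\mathcal F$. When $j\prec i$, the $(i,j)$ entry of $P_\pi(\Sigma)$ is $-\theta$. By the orthogonality of $\psi$, its squared distance from every piecewise polynomial of the allowed form is $\gtrsim H^{-2\alpha}$. The maximum risk is therefore $\gtrsim pH^{-2\alpha}$.

Now use (S.9) in the original labelling, with constant $A=\delta p^{-1/2}\omega$. Here $\omega$ is uniform on $\Omega$ and $\delta^2=c^2\min(1,pH/n)$. For two members of this family and any $\pi$,

$$\|\mathrm{up}_\pi(\Sigma\Sigma'^{-1})\|_F\ge\|\mathrm{up}_\pi(\Sigma-\Sigma')\|_F-\|\Sigma-\Sigma'\|_F\|\Sigma'^{-1}-I\|\ge\tfrac12\|A-A'\|_F .$$

Fix $u$ and choose the member whose $P_\pi$ is nearest to $\check P(u)$. By (3.1), this estimates $A$ with error $\lesssim\|\check P(u)-P_\pi(\Sigma)\|_F$. It uses only the observations in one bin, for which a flip has divergence $\lesssim n\delta^2/(pH)\le c^2$. Assouad's argument gives Bayes risk $\gtrsim p\delta^2$ at every $u$. Integrating over $u$ and combining the two bounds, the maximum risk is

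$$\gtrsim p\max\{H^{-2\alpha},\min(1,pH/n)\}\ge p\,(p/n)^{2\alpha/(2\alpha+1)}.\qquad∎$$

### S6. Proof of Theorem 5

Let $A$ be the adjacency matrix of a loopless digraph, with $A_{ij}=1$ for an arc from $j$ to $i$. Acyclic graphs are handled by topological sorting, so assume $\min_\pi F_\pi(A)\ge1$. Let $K$ be the least power of two above $p$. Let $\chi_1,\ldots,\chi_p$ be distinct nonconstant Walsh functions on $K$ bins; they are orthonormal, centered and $\pm1$-valued. Put

$$\Phi=\frac{A}{10p},\qquad D=\mathrm{diag}(1+\chi_j/2),\qquad\Sigma=(I-\Phi)^{-1}D(I-\Phi)^{-T}.$$

Then $\|\Phi\|_F\le1/10$, $\Sigma(u)\in\mathcal S_3$, $a_K=0$, and $C_1=(I-\Phi)^{-1}(I-\Phi)^{-T}$.

The matrix $M=\Sigma C_1^{-1}-D$ satisfies $M=X+\Phi M$, where $X=\Phi D-D\Phi$. Since $|X_{ij}|\le\Phi_{ij}$, we have $\|M\|_F\le1/9$. Splitting $\Phi$ into $\mathrm{up}_\pi(\Phi)$ and a $\pi$-lower triangular remainder gives

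$$\|\mathrm{up}_\pi(\Phi M)\|_F\le\tfrac1{10}\|\mathrm{up}_\pi(M)\|_F+\tfrac19\|\mathrm{up}_\pi(\Phi)\|_F .$$

Orthonormality gives $\|\mathrm{up}_\pi(X)\|_{L_2}=\|\mathrm{up}_\pi(\Phi)\|_F/\sqrt2$. Hence

$$\tfrac12\|\mathrm{up}_\pi(\Phi)\|_F\le\|\mathrm{up}_\pi(M)\|_{L_2}\le\|\mathrm{up}_\pi(\Phi)\|_F,$$

and (3.1) yields $b_1(\pi)\asymp F_\pi(A)/p^2$ for all $\pi$.

By (S.7) and (S.8), $Eb_1(\check\pi)\lesssim E\,\mathrm{KL}(\hat\Sigma_{\check\pi})+p^2/n$. By (S.5), (S.8) and $K\le2p$, $E\min_\pi\mathrm{KL}(\hat\Sigma_\pi)\lesssim\min_\pi b_1(\pi)+p^2/n$. Taking $n$ to be a sufficiently large fixed power of $p$ in (3.6), we obtain

$$EF_{\check\pi}(A)\lesssim\gamma(p)\min_\pi F_\pi(A).$$

The rounded sample can be simulated in polynomial time to within total variation $p^{-2}$, which changes this expectation by at most one. Markov's inequality and repetition give the stated approximation algorithm.

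Under the Unique Games Conjecture, approximating minimum feedback arc set within any constant is NP-hard (Guruswami et al. (2011)). Weighted instances reduce to unweighted ones in the standard way, by rounding the weights and subdividing parallel arcs. The last assertion follows. ∎
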